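# Diffuse Causal Abstractions Are Identified by Observation Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The factors of a learned factor model form a causal abstraction of that model. To conclude that they also abstract the measured system, one needs the learned low-level mechanisms to be correct, which is usually argued from faithfulness, a special noise model, or experiments. We prove that none of these is needed when the factors are few and *diffuse*, meaning that no small group of variables controls them.

1. If such a model approximates the observational distribution of any unconfounded causal model of bounded depth, then the two have nearly the same mechanisms. State spaces, functional forms and causal orders are arbitrary, and the bound has no explicit dependence on the number of variables.
2. The learned high-level model then predicts all interventions of bounded overlap, even if the number of factors is misspecified. None of the assumptions can be dropped.
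3. For Gaussian noise with unknown variances, we obtain polynomial bounds in terms of the likelihood gap.

## 1 Introduction

A recording of many neurons or genes can often be summarized by a few factors, each computed from one group of variables and read by another. An experimenter can act on this summary only if it is causal: stimulating the first group should move the second as predicted.

Saulus et al. (2026) propose to find such summaries by fitting a factor structural causal model (f-SCM). They show that its factors are a causal abstraction of its own low-level model. The passage from the fitted model to the measured system is less complete. Their identifiability results assume faithfulness and a known number of factors, and take equality of the low-level mechanisms as a premise. Their error bound covers the interventions present in the training data. They leave misspecification and steering as open problems.

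Both problems lead to one question: when does a good observational fit imply correct predictions under intervention? In general it does not (Bareinboim et al., 2022). Large dense systems look especially hard, since each edge is weak and conditional independence tests have little power.

We show that the existence of a small, diffuse abstraction is itself an identifying assumption:

> Take two unconfounded causal models of bounded depth with nearly the same observational distribution. If **one** of them has few factors and is diffuse, then they have nearly the same mechanisms.

Since only one model is constrained, this can be read in two ways. If the system has a few diffuse factors, then every shallow model that fits it is approximately causally correct, whatever its graph. If instead the *learned* model has a few diffuse factors, which can be examined on the model itself, then a good fit makes it an approximate abstraction of the system. In this second reading, the system is only assumed to be shallow and unconfounded.

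## 2 Related work

Causal abstractions were formalized by Rubenstein et al. (2017) and Beckers and Halpern (2019). Bing et al. (2026) identify low-dimensional bottlenecks in a known graph. Khanzadeh et al. (2026) show that observational audits of an abstraction can fail on configurations that are never observed. Our overlap condition excludes this situation.

The closest work is Saulus et al. (2026), which builds on the low-rank causal discovery of Lopez et al. (2022) and Fang et al. (2023). Lopez et al. obtain identifiability for random factor graphs under faithfulness. The deterministic version in Lemma 1 of Saulus et al., which asks for two parents per factor, does not hold as stated. With factors $\{X_1,X_2\}\to Z_1\to\{X_3,X_4\}$ and $\{X_2,X_3\}\to Z_2\to\{X_4,X_5\}$, the edge $X_3\to X_4$ is covered, and hence reversible (Chickering, 1995). We do not use Markov equivalence classes.

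Faithfulness does not give uniform consistency (Robins et al., 2003), and its strong form is restrictive (Uhler et al., 2013). Alternatives rely on non-Gaussianity (Shimizu et al., 2006), nonlinear additive noise (Peters et al., 2014), or equal noise variances (Peters and Bühlmann, 2014; Gao et al., 2020). Janzing et al. (2010) use high dimension to orient a linear relation between two given vectors, under a genericity assumption. We know of no earlier guarantee that is uniform over a nonparametric class with unknown causal order and needs no assumption of these kinds.

Our proof studies mixtures of product measures, a viewpoint developed for other purposes by Eldan (2018) and Austin (2020). It uses the exponential mechanism of McSherry and Talwar (2007) and the standard superadditivity of information. The main new ingredient is the coupling of Lemma 2.

## 3 Background notions

The variables $X_1,\dots,X_n$ take values in standard Borel spaces. We write $\|\mu-\nu\|\in[0,1]$ for total variation distance and $d$ for Hamming distance. All SCMs have independent noises, so we describe them by Markov kernels.

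**Definition 1 (Model of bounded depth).** A model $\mathcal M$ of depth at most $\ell$ consists of a partition of $[n]$ into layers $S_1,\dots,S_\ell$, possibly empty, and mechanisms $p_j(\cdot\mid x)$. For $j\in S_s$, the mechanism depends only on $x_{S_{<s}}$. We set
$$p_J(x)=\bigotimes_{j\in J}p_j(\cdot\mid x),\qquad p(x)=p_{[n]}(x).$$
Sampling the layers in order gives the observational distribution $P$.

**Definition 2 (Intervention and overlap).** An intervention $i$ passes the output of each mechanism $j$ through a Markov kernel $I_j$. The resulting distribution is $P^i$. The overlap coefficient is $\rho(i)=\mathbb E_P[(dP^i/dP)^2]$, taken to be infinite if $P^i\not\ll P$.

This covers hard and randomized interventions, ablations and shifts. With additive Gaussian noise, adding a steering vector $v$ has $\rho=\exp(\sum_jv_j^2/\sigma_j^2)$, however many variables it touches.

**Factor models.** In an f-SCM with $m$ factors, the mechanisms read $x$ only through deterministic factors $\tau(x)$, and the bipartite graph of variables and factors is acyclic. A directed path uses each factor at most once, so the depth is at most $m+1$.

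Composing mechanisms gives a high-level model $\mathcal H$ on the factors. Composing the intervened mechanisms defines $\mathcal H^{\omega(i)}$. Theorem 1 of Saulus et al., applied to the intervened f-SCM, states that
$$\Pr{}_{\mathcal H^{\omega(i)}}=\tau(P^i).\tag{1}$$

Throughout, $\mathcal L$ is a second model on the same variables, with layers $T_1,\dots,T_\ell$, mechanisms $q_j$ and distributions $Q$ and $Q^i$. The two layerings are unrelated.

**Definition 3 (Mechanism error).** $\Delta=\mathbb E_{X\sim P}\|p(X)-q(X)\|$.

This compares all $n$ mechanisms jointly, so errors accumulate across variables. It is not an average over variables.

## 4 Towards identification from observation

We place two assumptions on $\mathcal M$, with parameters $b\ge1$ and $\alpha\in(0,1)$. Both become weaker as $\alpha$ grows.

**Assumption 1 (Small abstraction).** For each layer there is a finite set $\mathcal N_s$ of product measures such that
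$$\sum_s\log|\mathcal N_s|\le b,\qquad \sum_s\mathbb E_P\min_{\nu\in\mathcal N_s}\|p_{S_s}(X)-\nu\|\le\alpha.$$

An f-SCM whose factors have $K$ joint values satisfies this with $b=\max(1,\ell\log K)$. If it has $m$ real factors in a ball of radius $r$, and $p$ is $\Lambda$-Lipschitz in the factors, then any $b\ge\ell m\log(1+2\ell r\Lambda/\alpha)$ works. The map $\tau$ is unrestricted.

**Assumption 2 (Diffuseness).** For each $s$ there is a set $\Omega_s$ of values of $X_{S_{<s}}$, of probability at least $1-\alpha$, such that
$$x,x'\in\Omega_s,\quad d(x,x')\le1/\alpha\quad\Longrightarrow\quad\|p_{S_s}(x)-p_{S_s}(x')\|\le\alpha.$$

In words, changing a few variables of a typical configuration barely affects what comes next.

**Example 1 (Low-rank networks).** Let $X_j=\sum_iW_{ji}\phi(X_i)+U_j$, with $|\phi|\le1$ and Gaussian noises of arbitrary variances at least $1$. Let $W$ be acyclic of rank $m$, with $|W_{ji}|\le w/n$ for a constant $w$. The depth is at most $m+1$ (Fang et al., 2023, Theorem 1). Changing $k$ variables moves $p(x)$ by at most $kw/\sqrt n$. Both assumptions therefore hold with $\alpha=\sqrt w\,n^{-1/4}$ and $b=O(\ell m\log n)$. Collective effects remain large: a unit-norm shift of one population can shift the next by a constant.

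**Example 2 (Boolean concepts).** Take binary variables with firing probabilities in $[1/4,3/4]$. Let each of $m$ factors threshold the sum of at least $k$ variables from one layer. Each sum lies within $R\ge1$ of its threshold with probability $O(R/\sqrt k)$. Hence $\alpha=O(m^{1/2}k^{-1/4})$ and $b=\ell m$ suffice. The factors may have any number of strongly dependent children.

**Key idea.** Suppose that in $\mathcal M$ a vector $Y$ of independent variables causes $O$, while in $\mathcal L$ the coordinates of $Y$ are conditionally independent effects of $O$. Then the perturbation that $O$ applies to $Y$ is invisible once $O$ is averaged out.

An invisible perturbation can be applied $k$ times, using independent copies $O^1,\dots,O^k$. This produces a single vector that looks like an effect of every copy, up to a few coordinates. Diffuseness makes those coordinates irrelevant. The factors of this one vector must then account for its dependence on all $k$ copies. They carry at most $b$ nats, so taking $k\gg b$ shows that the dependence is negligible.

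## 5 Theoretical results

We show in turn that (i) the mechanisms are identified, (ii) a fitted f-SCM abstracts the measured system, and (iii) every assumption is needed. Complete proofs are in Appendix A.

### 5.1 Identifiability of the mechanisms

**Theorem 1 (Observation determines the mechanisms).** For every $\ell$ there is a constant $C_\ell$ with the following property. Let $\mathcal M$ and $\mathcal L$ have depth at most $\ell$, and let $\mathcal M$ satisfy Assumptions 1 and 2. If $\|P-Q\|\le\varepsilon$, then
$$\Delta\le C_\ell\,b\,(\alpha+\varepsilon)^{c_\ell},\qquad c_\ell=100^{-\ell}.$$

In particular, at fixed depth, $\Delta\to0$ uniformly whenever $b=n^{o(1)}$ and $\alpha+\varepsilon=n^{-\Omega(1)}$. No exceptional set of parameters is excluded.

The proof applies the key idea to each pair of layers. It moves forward through $\mathcal M$ and backward through $\mathcal L$, removing each dependence that the two orders orient differently.

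### 5.2 Fitted f-SCMs abstract the measured system

**Theorem 2 (Interventional consistency).** For any two models of depth at most $\ell$ and every intervention $i$,
$$\|P^i-Q^i\|\le(\ell+1)^\ell\sqrt{\rho(i)\,\Delta}.$$
Under the hypotheses of Theorem 1, if $\mathcal M$ is an f-SCM, it follows that
$$\big\|\tau(Q^i)-\Pr{}_{\mathcal H^{\omega(i)}}\big\|\le C'_\ell\sqrt{\rho(i)\,b}\;(\alpha+\varepsilon)^{c_\ell/2}.$$
If $\mathcal L$ is an f-SCM, the same bound holds for its high-level model as an abstraction of $\mathcal M$.

The abstraction diagram thus commutes approximately for the real system, under all interventions of bounded overlap, although none was observed.

**Corollary 1 (Recovery of the factors).** Let $\mathcal M$ and $\mathcal L$ be f-SCMs with state maps $\tau$ and $\tau'$, possibly with different numbers of factors. Fix $J\subseteq[n]$ and write $p_J(x)=\bar p_J(\tau(x))$. There is a function $\sigma$, reading only the factors of $\mathcal L$ that are parents of $J$, such that
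$$\mathbb E_P\big\|\bar p_J(\tau(X))-\bar p_J(\sigma(\tau'(X)))\big\|\le2\Delta.$$
The same holds with the two f-SCMs exchanged, still under $P$.

With $J=[n]$, this recovers every distinction between factor values that matters to the low-level variables. If $J$ consists of out-anchors of a single factor in each model, those two factors are matched with each other. Anchors are therefore used only to choose coordinates on the high-level state.

### 5.3 Necessity of the assumptions

**Proposition 1 (No assumption can be dropped).** Drop any one of the following:

1. diffuseness;
2. smallness;
3. the depth bound on $\mathcal L$;
4. independence of the noises of $\mathcal L$;
5. bounded overlap.

Then there are examples in which $\|P^i-Q^i\|$ stays bounded away from zero, while the remaining hypotheses hold with $\ell=2$, $b=O(\log n)$, $\alpha+\varepsilon=O(n^{-1/5})$ and $\rho(i)=O(1)$.

Moreover, in case 3, for each $k$ dividing $n$, the direction of a diffuse one-factor model is reversed by a $k$-factor model with $\mathrm{KL}(P\|Q)\le1/(2k)$.

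Together with Theorem 1, this describes the effect of overspecifying the number of factors. For a sufficiently diffuse system, any fixed surplus is harmless once the fit is good enough. With $k$ factors, however, a likelihood gap of order $1/k$ can hide a complete reversal.

## 6 Practical implications

### 6.1 Link with the learning objective

Saulus et al. maximize a Gaussian likelihood. On observational data, the population gap between the true model $\mathcal M$ and a fitted model $\mathcal L$ is $\kappa=\mathrm{KL}(P\|Q)$. For this model class, an entropy argument gives exponents that do not depend on depth.

**Theorem 3 (Polynomial bound).** Let $\mathcal M$ be $X=F(X)+U$, where $F(x)=g(Ax)$, $A\in\mathbb R^{m\times n}$ with $m\ge1$, and $g$ is $C^1$ with bounded derivative. Let the noises be independent Gaussians, with units chosen so that they have variance one. Put
$$a^2=\max_j\mathbb E_P|\partial_jF(X)|^2.$$
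Let $\mathcal L$ have arbitrary measurable mean functions and additive Gaussian noises of arbitrary positive variances. If both models have depth at most $\ell$, then
$$\Delta\le7\ell^2\Big(m\ell a^2+m\sqrt{\ell\kappa}\Big)^{1/2}.$$

The learner need not know the units, so this is not an equal-variance assumption. The theorem covers linear Gaussian models and linear factors with nonlinear children. It also covers factors computed by smooth Lipschitz MLPs, with $m$ the total width of their first layers. For $F(x)=\phi(Wx)$ with $W$ of rank $m$, $|\phi'|\le1$ and $|W_{ji}|\le w/n$, we have $a\le w/\sqrt n$.

### 6.2 Finite samples

Let $\mathcal C$ be a finite family of candidate models, one of which is within $\varepsilon_0$ of the data distribution. From $N$ independent observations, the minimum-distance estimate achieves
$$\varepsilon\le3\varepsilon_0+\sqrt{2\log(2|\mathcal C|^2/\delta)/N}$$
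with probability at least $1-\delta$ (Devroye and Lugosi, 2001, Theorem 6.3, with Hoeffding's inequality). Substituting into Theorems 1 and 2 gives uniform finite-sample guarantees for interventions, with no lower bound on edge strength.

## 7 Discussion and future work

In a shallow, unconfounded system, a small and diffuse model cannot fit the observational distribution closely while misrepresenting the mechanisms. Learning such an abstraction therefore needs no separate identifiability assumption at the low level.

The exponent in Theorem 1 is very small, so that theorem should be read as an asymptotic guarantee. We do not know whether the polynomial behavior of Theorem 3 holds in general. We also give no efficient optimization algorithm.

For real-valued factors, diffuseness requires weak individual couplings, which the small simulations of Saulus et al. need not satisfy. Their deterministic network is also outside our scope, because its unrecorded input confounds the neurons. Allowing hidden inputs is a natural next step.

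## Appendix A. Proofs of the theoretical results

The symbol $\lesssim$ hides constants depending only on $\ell$. Subscripts on $P$ denote marginals. On standard Borel spaces, densities and maximal couplings can be chosen measurably, and couplings can be glued. We use two standard facts.

- **(F1)** For probability measures $\lambda,\lambda'$ and kernels $K,K'$,
$$\mathbb E_\lambda\|K-K'\|=\|\lambda\otimes K-\lambda\otimes K'\|\le2\|\lambda\otimes K-\lambda'\otimes K'\|.$$
- **(F2)** Two laws generated in the same stages, by kernels $K_s$ and $K'_s$, are within $\sum_s\mathbb E\|K_s-K'_s\|$ of each other. The expectations are under the first law.

For product measures, put
$$\mathsf h(\mu,\nu)=\sum_j\mathsf h_j,\qquad \mathsf h_j=\tfrac12\int\big(\sqrt{d\mu_j}-\sqrt{d\nu_j}\big)^2.$$
Then $\sqrt{\mathsf h}$ is a metric, and $\mu\wedge\nu$ has mass at most $\prod_j(1-\mathsf h_j)\le e^{-\mathsf h(\mu,\nu)}$.

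### A.1 Proof of Theorem 1

The first lemma shows that any two conditional product descriptions of the same variables are at bounded distance. This is why $\mathcal L$ needs no factor structure.

**Lemma 1.** Let Assumption 1 hold, and let $\alpha\le\eta<1$. Let $D,D'$ be disjoint from $B\subseteq[n]$. Let $\lambda(x_D)$ and $\lambda'(x_{D'})$ be product measures on the coordinates $B$, with
$$\|P_{D\cup B}-P_D\otimes\lambda\|\le\eta,\qquad\|P_{D'\cup B}-P_{D'}\otimes\lambda'\|\le\eta.$$
Then $P\big(\mathsf h(\lambda,\lambda')>4b+4\log(1/\eta)\big)\le8\eta$.

*Proof.* Let $z(x)$ list, for each layer, the element of $\mathcal N_s$ nearest to $p_{S_s}(x)$, with a fixed rule for ties. It takes at most $e^b$ values. Each value $z$ defines a product measure $\nu^z$ on all variables.

Replace the mechanisms of each layer by this nearest element. By (F2), the resulting law $P^\circ$ is within $\eta$ of $P$. On the event $\{z(x)=z\}$, it coincides with $\nu^z$.

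Deleting mass at most $2\eta$ from $P$ gives a measure $P^-$ with $P^-\le P^\circ$ and $P^-_{D\cup B}\le P_D\otimes\lambda$. Restrict $P^-$ to $\{z(x)=z\}$ and take its marginal on $D\cup B$. This marginal is bounded by both $\nu^z_D\otimes\nu^z_B$ and $P_D\otimes\lambda$. It is therefore bounded by
$$(\nu^z_D+P_D)\otimes(\lambda\wedge\nu^z_B),$$
and gives mass at most $2e^{-u}$ to $\{\mathsf h(\lambda,\nu^z_B)>u\}$.

Summing over $z$ with $u=b+\log(1/\eta)$ yields $P\big(\mathsf h(\lambda,\nu_B^{z(X)})>u\big)\le4\eta$. The same holds for $\lambda'$. The triangle inequality for $\sqrt{\mathsf h}$ concludes. ∎

**Lemma 2 (Many independent causes of one sample).** Let $(V,\Theta,Y)$ be random, where $Y$ has a product law $\nu=\nu(V,\Theta)$ given $(V,\Theta)$. Let $\mu=\mu(V)$ be a product measure, and suppose that for some $h>0$,
$$\mathbb E\|\mathrm{Law}(Y\mid V)-\mu\|\le\eta,\qquad\Pr(\mathsf h(\nu,\mu)>h)\le\eta.$$
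For every integer $k\ge2$ and every $R>0$, one can construct $V$ and $(\Theta^i,Y^i)_{i\le k}$ such that:

1. each $(V,\Theta^i,Y^i)$ has the law of $(V,\Theta,Y)$;
2. $\Theta^1,\dots,\Theta^k$ are independent given $V$;
3. for every $i$, $\ \Pr(d(Y^i,Y^1)>R)\le4k\eta+40hk^3/R+6\sqrt h/k$.

*Proof.* **A transport distance.** Consider two pairs of the form (side variable; vector), whose side variables have the same law. Let $\mathsf W$ be the infimum of $\mathbb E\min(1,d/R)$ over couplings in which the side variables coincide. It satisfies the triangle inequality and is at most the total variation distance. It does not increase when the same one of the following operations is applied to both pairs:

- forgetting part of the side variable;
- adding side information drawn conditionally on the current side variable alone;
- resampling each coordinate independently, with probability $1/k$, from a law determined by the side variable.

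For the last operation, use the same random choices in both vectors.

**Truncation.** Suppose $\mathsf h(\nu,\mu)\le h$. Write $\nu_j=(1+g)\mu_j+\nu_j^\perp$, with $\nu_j^\perp$ singular to $\mu_j$, and let $g_0=g\,\mathbf 1\{|g|\le1/(2k^2)\}$. Since $(\sqrt{1+g}-1)^2\ge g^2/(4+2|g|)$,
$$\int g_0^2\,d\mu_j\le10\mathsf h_j,\qquad\int|g-g_0|\,d\mu_j+\mathrm{mass}(\nu_j^\perp)\le20k^2\mathsf h_j.$$
The second quantity also bounds $|\int g_0\,d\mu_j|$, because $\nu_j$ and $\mu_j$ have equal mass. The signed measure $\delta_j=(g_0-\int g_0\,d\mu_j)\mu_j$ therefore has mass zero and satisfies
$$|\delta_j|\le\frac{\mu_j}{k^2},\qquad\int\Big(\frac{d\delta_j}{d\mu_j}\Big)^2d\mu_j\le10\mathsf h_j,\qquad\|\nu_j-(\mu_j+\delta_j)\|\le20k^2\mathsf h_j.\tag{2}$$
When $\mathsf h(\nu,\mu)>h$, set $\delta=0$.

Let $Y'$ have conditional law $\bigotimes_j(\mu_j+\delta_j)$. Coupling coordinate by coordinate gives
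$$\mathsf W\big((V,\Theta;Y'),(V,\Theta;Y)\big)\le\eta+20hk^2/R.\tag{3}$$
Let $Y_\varnothing$ have law $\mu$ given $V$. Forgetting $\Theta$ and using the first hypothesis,
$$\mathsf W\big((V;Y'),(V;Y_\varnothing)\big)\le w:=2\eta+20hk^2/R.\tag{4}$$

**Superposition.** Draw copies $\Theta^1,\dots,\Theta^k$ independently given $V$, with corresponding perturbations $\delta^1,\dots,\delta^k$. For $I\subseteq[k]$, let $Y_I$ denote a vector with conditional law
$$\bigotimes_j\Big(\mu_j+\big(1-\tfrac1k\big)\sum_{i\in I}\delta^i_j\Big).$$
Fix $l\notin I$. By (2), $\lambda_j=\mu_j+(k-1)\sum_{i\in I}\delta^i_j$ is a probability measure.

In (4), generate $Y'$ from $\Theta^l$ and add the side information $\Theta^I=(\Theta^i)_{i\in I}$. Then resample each coordinate from $\lambda_j$ with probability $1/k$. This turns $Y'$ into $Y_{I\cup\{l\}}$ and $Y_\varnothing$ into $Y_I$. Hence
$$\mathsf W\big((V,\Theta^I;Y_{I\cup\{l\}}),(V,\Theta^I;Y_I)\big)\le w.$$
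Removing the indices other than $i$ one at a time shows that $(V,\Theta^i;Y_{[k]})$ is within $(k-1)w$ of $(V,\Theta^i;Y_{\{i\}})$.

By (2) and the inequality $\mathrm{KL}\le\chi^2$ in each coordinate, the conditional law of $Y_{\{i\}}$ has KL divergence at most $40h/(3k^2)$ from $\bigotimes_j(\mu_j+\delta_j^i)$. Pinsker's inequality and (3) now give
$$\mathsf W\big((V,\Theta^i;Y_{[k]}),(V,\Theta;Y)\big)<kw+3\sqrt h/k.$$
Choose such a coupling for each $i$, and glue them along $(V,\Theta^1,\dots,\Theta^k,Y_{[k]})$. This defines the $Y^i$ and gives properties 1 and 2. The triangle inequality through $Y_{[k]}$ gives property 3. ∎

**Lemma 3 (Reversible dependence is negligible).** In the setting of Lemma 2, let $0<\eta<1$, $h\ge b\ge1$ and $K\ge1$. Let $O$ be a function of $\Theta$. Suppose that a kernel $f(V,Y)$ satisfies:

- **(a)** $\mathbb E\|\mathrm{Law}(O\mid V,Y)-f(V,Y)\|\le\eta$;
- **(b)** $\mathbb E\min_{\pi\in\mathcal N}\|f(V,Y)-\pi\|\le\eta$, for a set $\mathcal N$ of at most $e^b$ probability measures;
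- **(c)** whenever $(V,Y)$ and $(V,Y')$ both have the original law,
$$\mathbb E\|f(V,Y)-f(V,Y')\|\le K\big(\eta+\Pr(d(Y,Y')>1/\eta)\big).$$

Then $\mathbb E\|f(V,Y)-\mathrm{Law}(O\mid V)\|\le CKh\,\eta^{1/9}$ for an absolute constant $C$.

*Proof.* Put $\beta=\eta^{-1/9}$, and apply Lemma 2 with $k=\lceil\beta^2\rceil$ and $R=1/\eta$. Write $O^i$ for the copies of $O$, $f^i=f(V,Y^i)$ and $\bar f=\mathrm{Law}(O\mid V)$.

**Rounding.** Given all these variables, draw $N^i\in\mathcal N$ with probability proportional to $\exp(-\beta\|f^i-N^i\|)$. This law minimizes the expected distance to $f^i$ minus $1/\beta$ times the entropy. By (b),
$$\mathbb E\|f^i-N^i\|\le\eta+b/\beta.\tag{5}$$
The conditional laws of $N^i$ and $N^1$ have likelihood ratio at least $e^{-2\beta\|f^i-f^1\|}$. Couple each $N^i$ maximally with $N^1$. By (c) and Lemma 2,
$$\Pr(N^i\ne N^1)\le2\beta K\big(\eta+4k\eta+40hk^3\eta+6\sqrt h/k\big)=O(Kh/\beta).\tag{6}$$

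**Information.** The $O^i$ are independent given $V$, so
$$\sum_iI(O^i;N^1\mid V)\le I(O^1,\dots,O^k;N^1\mid V)\le b.$$
Fix an $i$ whose term is at most $b/k$. By Pinsker's inequality, $\mathrm{Law}(V,N^1,O^i)$ is within $\sqrt{b/(2k)}$ of $\mathrm{Law}(V,N^1)\otimes\bar f$. Replacing $N^1$ by $N^i$ in both laws and using (6),
$$\mathbb E\|\mathrm{Law}(O^i\mid V,N^i)-\bar f\|=O(Kh/\beta).\tag{7}$$

On the other hand, $N^i$ is independent of $O^i$ given $(V,Y^i)$. Convexity, (a) and (5) give
$$\mathbb E\|\mathrm{Law}(O^i\mid V,N^i)-N^i\|\le2\eta+b/\beta.\tag{8}$$
Adding (5), (7) and (8) bounds $\mathbb E\|f^i-\bar f\|$ as claimed. ∎

We now assume the hypotheses of Theorem 1. For $s\le\ell$ and $t\le\ell+1$, with $T_{\ell+1}=\varnothing$, define
$$e(s,t)=\inf_\pi\ \mathbb E_P\big\|p_{S_s\cap T_{\le t}}(X)-\pi(X_{S_{<s}\cap T_{<t}})\big\|.$$
The infimum is over kernels whose values are product measures. Clearly $e(1,t)=e(s,\ell+1)=0$.

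**Lemma 4 (Induction step).** Let $s\ge2$, $t\le\ell$ and $\eta\ge\alpha+\varepsilon$. Suppose that $e(r,t)<\eta$ for all $r<s$, and that $e(s,t+1)<\eta$. Then $e(s,t)\lesssim b\,\eta^{1/10}$.

*Proof.* We may assume that $\eta$ is below a small constant depending on $\ell$. Let $\pi_{r,t}$ and $\pi_{s,t+1}$ be kernels achieving the assumed bounds. Put
$$D=S_{<s}\cap T_{<t},\quad B=S_{<s}\cap T_t,\quad G=S_{<s}\cap T_{>t},\quad J=S_s\cap T_{\le t}.$$
We apply Lemma 3 **under $Q$**, with a constant multiple of $\eta$, to
$$V=X_D,\qquad Y=X_B,\qquad\Theta=X_{T_{\le t}\setminus B},\qquad O=X_J.$$
Here $O$ is a function of $\Theta$. Given $\Theta$, the vector $Y$ has the product law $\nu=q_B(X)$.

**The measure $\mu$.** For each $r<s$, replace the mechanisms of $S_r\cap T_{\le t}$ in $\mathcal M$ by $\pi_{r,t}$. By (F2), the resulting law $P'$ on $S_{<s}$ is within $\ell\eta$ of $P_{S_{<s}}$.

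Under $P'$, the variables in $D\cup B$ read only variables in $D$. So $X_B$ has a product law $\mu(X_D)$ given $X_D$. Also, $X_G$ can be generated last, layer by layer, from the mechanisms of $\mathcal M$. By (F1),
$$\mathbb E_Q\|\mathrm{Law}(Y\mid V)-\mu\|\le2(\ell\eta+\varepsilon).$$

Again by (F1), Lemma 1 applies to $\mu$ and $q_B$, with $D'=T_{<t}$ and accuracy $2\ell\eta$. For $h=4b+4\log(1/\eta)$, it gives $Q(\mathsf h(\nu,\mu)>h)\le16\ell\eta+\varepsilon$. This verifies the hypotheses of Lemma 2.

**Conditions (a) and (b).** Let $f(X_D,X_B)$ be the marginal of $\pi_{s,t+1}$ on $J$. Then
$$\mathbb E_P\|p_J(X)-f\|\le\eta.\tag{9}$$
Thus $P_{D\cup B\cup J}$ is within $\eta$ of $P_{D\cup B}\otimes f$, and (F1) gives (a) with $2(\eta+\varepsilon)$. Let $\mathcal N$ consist of the marginals on $J$ of the elements of $\mathcal N_s$. Assumption 1 and (9) give (b) with $\eta+\alpha+\varepsilon$.

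**Condition (c).** Take $(V,Y,Y')$ as in (c). Complete $(V,Y)$ and $(V,Y')$ to vectors $\xi,\xi'$ indexed by $S_{<s}$. To do so, generate the coordinates in $G$ from the mechanisms of $\mathcal M$, using a maximal coupling on each $G\cap S_r$ in turn. By the description of $P'$, both vectors have laws within $\eta'=\varepsilon+2\ell\eta$ of $P_{S_{<s}}$.

Let $u_r$ be the probability that $d(Y,Y')>1/\eta$ or that $\xi$ and $\xi'$ differ on $G\cap S_{<r}$. Outside this event, their restrictions to $S_{<r}$ differ in at most $1/\alpha$ coordinates. For $r\le s$, Assumption 2 therefore gives
$$\mathbb E\|p_{S_r}(\xi)-p_{S_r}(\xi')\|\le u_r+3\alpha+2\eta'.\tag{10}$$
Hence $u_{r+1}\le2u_r+3\alpha+2\eta'$ for $r<s$, and so $u_s\lesssim u_1+\eta$. Combining (10) at $r=s$ with (9), applied to both $\xi$ and $\xi'$, proves (c) with $K\lesssim1$.

**Conclusion.** Lemma 3 and (9) give a kernel $\bar f(X_D)$ with
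$$\mathbb E_P\|p_J(X)-\bar f(X_D)\|\lesssim h\,\eta^{1/9}\lesssim b\,\eta^{1/10}.$$
Replace $\bar f(X_D)$ by its nearest element of $\mathcal N$, which is a product measure. This at most doubles the error and adds $\alpha$. ∎

*Proof of Theorem 1.* We may assume $\gamma=\alpha+\varepsilon\le1$. Let $C\ge1$ be the constant in Lemma 4, and set $\eta_k=(2Cb)^{10/9}\gamma^{10^{-k}}$ for $k\ge0$. This sequence is nondecreasing, is at least $\gamma$, and satisfies $Cb\,\eta_{k-1}^{1/10}=\eta_k/2$.

For $s\ge2$ and $t\le\ell$, induction on $k=s-1+\ell-t$ gives $e(s,t)<\eta_k$. So every $e(s,t)$ is less than $\eta:=\eta_{2\ell-2}$. Choose kernels $\pi_{s,t}$ achieving this bound.

Fix $t$, and replace the mechanisms of every $S_s\cap T_{\le t}$ by $\pi_{s,t}$. The new law is within $\ell\eta+\varepsilon$ of $Q$. Under it, the variables in $T_{\le t}$ read only $T_{<t}$. The conditional law of $X_{T_t}$ given $X_{T_{<t}}$ is therefore the product $\mu_t$, over $s$, of the marginals of $\pi_{s,t}$ on $S_s\cap T_t$.

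By (F1), and by subadditivity of total variation over products,
$$\mathbb E_Q\|q_{T_t}-\mu_t\|\le2(\ell\eta+\varepsilon),\qquad\mathbb E_P\|p_{T_t}-\mu_t\|\le\ell\eta.$$
Changing the first expectation to $P$ costs $\varepsilon$. Summing over $t$ gives $\Delta\lesssim\eta$. Since $\Delta\le1$, we obtain $\Delta\le\Delta^{9/10}\lesssim b\,\gamma^{100^{-\ell}}$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Markov kernels contract total variation. With Cauchy–Schwarz, this gives
$$\Delta^i:=\mathbb E_{P^i}\|p^i(X)-q^i(X)\|\le\mathbb E_{P^i}\|p(X)-q(X)\|\le\sqrt{\rho(i)\Delta}.$$
Let $R_t$ be the law of the hybrid model that uses $q^i_j$ on $T_{\le t}$ and $p^i_j$ elsewhere. Then $R_0=P^i$ and $R_\ell=Q^i$. Both $R_{t-1}$ and $R_t$ can be generated in the stages
$$T_1,\ \dots,\ T_{t-1},\ S_1\setminus T_{<t},\ \dots,\ S_\ell\setminus T_{<t}.\tag{11}$$
Their kernels differ only in the last $\ell$ stages, each time by at most $\|p^i(x)-q^i(x)\|$.

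With $r_t=\|R_t-P^i\|$, (F2) gives $r_t\le r_{t-1}+\ell(\Delta^i+r_{t-1})$. Hence $r_\ell\le(\ell+1)^\ell\Delta^i$. The remaining claims follow from Theorem 1 and (1). ∎

*Proof of Corollary 1.* Let $X\sim P$, and let $Z'$ collect the factors of $\mathcal L$ that are parents of $J$. Then $q_J(X)$ is a function of $Z'$. Using independent randomness $U$, draw $Z^*=\sigma(Z',U)$ from the conditional law of $\tau(X)$ given $Z'$.

Both $\bar p_J(\tau(X))$ and $\bar p_J(Z^*)$ are within $\Delta$ of $q_J(X)$ in expectation, and so within $2\Delta$ of each other. Fix a value of $U$ achieving this bound. The same argument applies with the models exchanged. ∎

### A.3 Proof of Proposition 1

**Case 1.** In $\mathcal M$, let $X_1$ be a fair bit, and let $X_2$ copy it with error probability $1/4$. Let $\mathcal L$ be the reversed model, and pad both with independent bits. Then $P=Q$. Setting $X_1=1$ has $\rho=2$, and gives $X_2=1$ with probability $3/4$ in $\mathcal M$ and $1/2$ in $\mathcal L$.

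**Case 2.** Take $n$ independent pairs $(X_j,Y_j)$ of uniform signs with correlation $n^{-1/2}$. Orient them $X_j\to Y_j$ in $\mathcal M$ and oppositely in $\mathcal L$. Then $P=Q$, and Assumption 2 holds with $\alpha=n^{-1/4}$.

Redrawing every $X_j$ uniformly leaves $P$ unchanged, so $\rho=1$. In $\mathcal L$, it makes $X$ and $Y$ independent. The statistic $n^{-1/2}\sum_jX_jY_j$ tends to $\mathcal N(1,1)$ in the first model and $\mathcal N(0,1)$ in the second.

**Case 3.** In $\mathcal M$, let $X_1,\dots,X_n,U$ be independent standard Gaussians, and let $Y=n^{-1/2}\sum_jX_j+U$. Restricting to $\max_j|X_j|\le2\sqrt{\log n}$ verifies both assumptions, with $b=O(\log n)$ and $\alpha=O((\log n/n)^{1/4})$.

Shifting every $X_j$ by $n^{-1/2}$ has $\rho=e$ and shifts $Y$ by one. It has no effect on $Y$ in any model where $Y$ is a root. The chain rule gives such a model with $Q=P$.

For the last claim, split the $X_j$ into $k$ equal batches. Let $\mathcal L$ draw $Y\sim\mathcal N(0,2)$ first. It then draws each batch with identity covariance and with its conditional mean under $P$, given $Y$ and the earlier batches. This uses one factor per batch.

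The true conditional covariance of batch $t$ differs from the identity in one eigenvalue, equal to $1-x_t$ with $x_t=1/(2k-t+1)\le1/(k+1)$. Therefore
$$\mathrm{KL}(P\|Q)=\tfrac12\sum_t\big(-x_t-\log(1-x_t)\big)\le\tfrac12\sum_tx_t^2\le\frac1{2k}.$$

**Case 4.** Keep $\mathcal M$ and the shift from Case 3. In $\mathcal L$, let every variable copy its coordinate of one hidden sample from $P$. Then $Q=P$, and the shift does not affect $Y$.

**Case 5.** Take $n$ fair bits. Let $Y=0$ in $\mathcal M$, and let $Y$ be their conjunction in $\mathcal L$. Then $\varepsilon=2^{-n}$, but setting all bits to one separates the models completely. ∎

### A.4 Proof of Theorem 3

We may assume $\kappa\le1$. All expectations and differential entropies $\mathsf H$ are under $P$. Put $\mathsf H_0=\frac12\log(2\pi e)$. The vector $X$ has finite second moments and $\mathsf H(X)=n\mathsf H_0$, so all its marginal entropies are finite. Define
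$$\kappa_t=\mathbb E\,\mathrm{KL}\big(P(X_{T_t}\mid X_{T_{<t}})\,\big\|\,q_{T_t}\big),\qquad d_t=|T_t|\mathsf H_0-\mathsf H(X_{T_t}\mid X_{T_{<t}}).$$
By the chain rules, $\sum_t\kappa_t=\kappa$ and $\sum_td_t=0$. We will bound each $d_t$ from above.

We use the following consequence of Gaussian maximum entropy. If $\zeta\in\mathbb R^r$ and $\mathbb E|\zeta|^2=ry$, then
$$\mathrm{KL}\big(\mathrm{Law}(\zeta)\,\|\,\mathcal N(0,I_r)\big)\ge\tfrac r2(y-1-\log y).\tag{12}$$

**The fitted variances cannot be small.** The score of $P$ in coordinate $j$ is $-U_j+\sum_lU_l\,\partial_jF_l(X)$. Its terms are orthogonal, because $\partial_jF_j=0$ and $\partial_jF_l$ depends only on layers before that of $l$. Its second moment is thus at most $1+a^2$.

For $j\in T_t$, write $q_j=\mathcal N(\tilde F_j,\tilde\sigma_j^2)$ and $v_j=\mathbb E(X_j-\tilde F_j)^2$, which is finite since $\kappa_t$ is. The function $\tilde F_j$ does not depend on $x_j$. Integration by parts in $x_j$ and Cauchy–Schwarz give $v_j(1+a^2)\ge1$.

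Apply (12) and data processing to $(X_j-\tilde F_j)/\tilde\sigma_j$. Since $e^u-1-u\ge u^2/2$ for $u\ge0$, we get $\log(v_j/\tilde\sigma_j^2)\le2\sqrt{\kappa_t}$. Hence
$$\log\tilde\sigma_j^2\ge-a^2-2\sqrt{\kappa_t}.\tag{13}$$

**Only $m$ directions can lose entropy.** Write $X_{T_t}$ in orthonormal coordinates $(\Xi,\Xi')$. Here $\Xi\in\mathbb R^r$, with $r\le m$, is the projection onto the row space of the submatrix of $A$ with columns in $T_t$.

Fixing $\Xi$ and the variables outside $T_t$ fixes $AX$, and hence $F(X)$. The density of $P$ is proportional to $e^{-|x-F(x)|^2/2}$, so $\Xi'$ is then Gaussian with identity covariance. Since conditioning reduces entropy,
$$d_t\le r\mathsf H_0-\mathsf H(\Xi\mid X_{T_{<t}}).$$
If $r=0$, this gives $d_t\le0$. Otherwise, $\Xi$ has a law $\mathcal N(\bar\xi,\Gamma)$ under $q_{T_t}$, with $\Gamma\succeq(\min_{j\in T_t}\tilde\sigma_j^2)I_r$. Let $ry=\mathbb E|\Gamma^{-1/2}(\Xi-\bar\xi)|^2$. Data processing gives
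$$\kappa_t\ge-\mathsf H(\Xi\mid X_{T_{<t}})+\tfrac12\log\det(2\pi\Gamma)+\tfrac12ry.$$
By (12) and the inequality $y-1-\log y\ge(1-y)^2/2$ for $y\le1$, we also have $r(1-y)\le2\sqrt{r\kappa_t}$. Together with (13), these bounds yield
$$d_t\le\kappa_t+\tfrac12ma^2+2m\sqrt{\kappa_t}.$$

**The hybrid models are close to $P$.** Let $R_t$ be the hybrid law of Section A.2, without intervention. Expanding its density and using $\sum_ud_u=0$,
$$\mathrm{KL}(P\|R_t)=\sum_{u\le t}(\kappa_u-d_u)=\sum_{u\le t}\kappa_u+\sum_{u>t}d_u\le\kappa+\tfrac12m\ell a^2+2m\sqrt{\ell\kappa}.$$
By Pinsker's inequality and $\kappa\le1$, every $R_t$ is within
$$\theta=\big(\tfrac32(m\ell a^2+m\sqrt{\ell\kappa})\big)^{1/2}$$
of $P$. Apply (F1) to $R_{t-1}$ and $R_t$ at the stage $S_s\setminus T_{<t}$ of (11). This gives
$$\mathbb E_{R_{t-1}}\|p_{S_s\cap T_t}-q_{S_s\cap T_t}\|\le4\theta.$$
Under $P$, the same expectation is at most $5\theta$. Summing over the $\ell^2$ pairs $(s,t)$ gives $\Delta\le5\ell^2\theta$, which implies the stated bound. ∎
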